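\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}\limits}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs{A}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\hx}{\hat{\bs{x}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
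\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\cc}{^{\mathrm{c}}}

\begin{document}

\title{The Exact Trade-Off Between Measurements and Matrix--Vector Products in Noisy Gaussian Compressed Sensing with Sublinear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far approximate message-passing (AMP) can be improved by spending more iterations and using arbitrary denoisers. An $N$-dimensional signal has $k$ randomly placed i.i.d.\ non-zero elements with finite second moment, where $k\to\infty$ and $k/N\to0$. It is observed through $M\sim\delta k\log(N/k)$ i.i.d.\ Gaussian measurements in Gaussian noise of fixed positive variance. An algorithm may multiply $T$ adaptively chosen vectors by the transposed sensing matrix, where $T\to\infty$ and $T/M\to\tau$, and up to $M$ vectors by the matrix itself. All other computation is free. The main results are direct and converse theorems that identify the smallest asymptotic square error for every $\tau\in[0,1]$, for any fixed or an unlimited number of adaptive rounds, and for all but countably many $\delta$. The answer is a scalar recursion that joins the state evolution of Bayesian AMP at $\tau=0$ to the information-theoretic limit at $\tau=1$. For non-zero elements of constant amplitude, the error drops from the signal power to zero at the harmonic mean of the AMP threshold and the information-theoretic threshold, with weights $1-\tau$ and $\tau$. The optimal algorithm reads a fraction $\tau$ of the rows and applies a matched filter to the rest. Its denoiser is an exhaustive search, so it is not computationally efficient.
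\end{abstract}

\section{Introduction}
\subsection{Motivation}
\IEEEPARstart{R}{econstruct} a $k$-sparse vector $\bx\in\RR^{N}$ from the $M$ noisy measurements
\begin{equation} \label{model}
\by = \bA\bx + \bw, \quad \bw\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{I}_{M}).
\end{equation}
The sensing matrix $\bA\in\RR^{M\times N}$ has independent and identically distributed (i.i.d.) standard Gaussian elements, $\sigma^{2}>0$ is fixed, and $\bA$, $\bx$, and $\bw$ are independent. The support of $\bx$ is a uniformly random set of size $k$. The non-zero elements are independent copies of $U/\sqrt{k}$, for a fixed random variable $U$ with $\PP(U=0)=0$ and $\EE[U^{2}]=1$. In this paper, the sublinear sparsity limit means
\begin{equation} \label{limit}
k\to\infty, \quad \frac{N}{k}\to\infty, \quad \frac{M}{H}\to\delta\in(0,\infty), \quad\hbox{with } H=k\log(N/k).
\end{equation}

Two thresholds are associated with constant non-zero elements:
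\begin{equation} \label{two_thresholds}
\delta_{\mathrm{AMP}} = 2(1+\sigma^{2}), \quad \delta_{\mathrm{opt}} = \frac{2}{\log(1+\sigma^{-2})}.
\end{equation}
Approximate message-passing (AMP)~\cite{Donoho09} with the separable Bayesian denoiser attains vanishing square error above $\delta_{\mathrm{AMP}}$~\cite{Takeuchi25}. Exhaustive search attains it above $\delta_{\mathrm{opt}}$~\cite{Gamarnik17,Reeves20}. The latter threshold was proved optimal in \cite{Reeves20} for $k\leq N^{1/2-\epsilon}$ and high signal-to-noise ratio (SNR). Luneau, Barbier, and Macris~\cite{Luneau20} computed the minimum square error for finite alphabets when $k/N$ decays polynomially but more slowly than $N^{-1/9}$. At an SNR of 40~dB, the two thresholds differ by a factor of nine.

Takeuchi~\cite{Takeuchi26} asked whether a better denoiser can narrow this gap. For constant amplitude and small $\log k/\log N$, he proved that the separable Bayesian denoiser is asymptotically optimal on the additive white Gaussian noise channel. He also found numerically that a non-separable denoiser does not help AMP.

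Optimal denoising of one Gaussian observation does not, however, limit an algorithm that stores all past messages and iterates beyond the range of state evolution. After $M$ multiplications by $\bA\tp$, such an algorithm can know the whole matrix. The best threshold must therefore move from $\delta_{\mathrm{AMP}}$ to $\delta_{\mathrm{opt}}$ as the number of iterations grows to $M$. The room for improvement in message-passing is the curve along which it moves, and this paper computes that curve.

Earlier algorithmic lower bounds do not describe this curve. Bayesian AMP is optimal among first-order methods with a constant number of iterations in the proportional regime~\cite{Celentano20}, also when non-separable Lipschitz denoisers are allowed~\cite{Montanari22}. Sharp low-degree bounds are known for detection in sparse regression~\cite{Bandeira22}. In the spiked Wigner model of dimension $n$, under a stability condition, polynomials of degree $o(n)$ cannot beat AMP, whereas a sufficiently large linear degree approaches the Bayes error for bounded priors~\cite{Fu26}. In the matrix--vector model~\cite{Sun19}, lower bounds of the correct order are known for eigenvector computation~\cite{Simchowitz18} and for linear systems~\cite{Braverman20,Derezinski26}. These results concern one end of a statistical--computational gap, or the order of the cost of crossing it.

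\subsection{Contributions}
This paper proves an achievability theorem and a matching converse for the following class of algorithms. The operation $\bs{v}\mapsto\bA\bs{v}$ is called a forward product and $\bs{u}\mapsto\bA\tp\bs{u}$ an adjoint product.

\begin{definition} \label{def_algorithm}
A $(T,R)$-algorithm knows $\by$ and the model, may use private randomness, and accesses $\bA$ only through products. It works in at most $R$ rounds. In each round it submits a batch of forward products, receives the answers, and then does the same with a batch of adjoint products. Each batch, possibly empty, and the final estimate $\hx$ are arbitrary measurable functions of everything seen before. In total it uses at most $T$ adjoint products and at most $M$ forward products. The value $R=\infty$ means that the number of rounds is unrestricted.
\end{definition}

Any message-passing algorithm with $T\leq M$ iterations and one product of each kind per iteration is a $(T,\infty)$-algorithm, whatever its denoisers, memory, damping, or Onsager terms. Together with (\ref{limit}), we always assume
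\begin{equation} \label{budget}
T\leq M, \quad T\to\infty, \quad T/M\to\tau\in[0,1].
\end{equation}

Let $F^{-1}$ be the quantile function of $U^{2}$. For $s\in[0,1]$ define
\begin{equation}
d(s) = \int_{0}^{s}F^{-1}(t)\,dt, \quad v(s) = \sigma^{2}+d(s).
\end{equation}
Thus, $d(s)$ is the power in the weakest fraction $s$ of the non-zero elements. It is continuous and strictly increasing from $d(0)=0$ to $d(1)=1$. Define the potential
\begin{equation} \label{potential}
\Phi_{\delta}(s;s') = \frac{\delta}{2}\left\{\tau\log v(s) + (1-\tau)\frac{v(s)}{v(s')}\right\} - s
\end{equation}
and the recursion
\begin{equation} \label{recursion}
s_{0}(\delta)=1, \quad s_{r+1}(\delta) = \hbox{the largest minimizer of } \Phi_{\delta}(\,\cdot\,;s_{r}(\delta)) \hbox{ on } [0,1].
\end{equation}

\begin{proposition} \label{prop_recursion}
The value $s_{r}(\delta)$ is non-increasing in $r$ and in $\delta$. The limit $s_{\infty}(\delta)=\lim_{r\to\infty}s_{r}(\delta)$ minimizes $\Phi_{\delta}(\,\cdot\,;s_{\infty}(\delta))$. It is the largest element of $\{0\}\cup\{s\in(0,1]:\delta\leq\delta_{\tau}(s)\}$, with
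\begin{equation} \label{delta_s}
\delta_{\tau}(s) = \inf_{t\in[0,s)}\frac{2(s-t)}{\tau\log\{v(s)/v(t)\} + (1-\tau)\{1-v(t)/v(s)\}}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app_recursion}.
\end{IEEEproof}

\begin{theorem}[Achievability] \label{thm_direct}
Assume the model~(\ref{model}), the limit~(\ref{limit}), and (\ref{budget}). For every finite $R\geq1$ and every $\delta_{-}\in(0,\delta)$, there is a $(T,R)$-algorithm such that
\begin{equation}
\limsup_{N\to\infty}\EE[\|\bx-\hx\|^{2}] \leq d(s_{R}(\delta_{-})).
\end{equation}
It uses at most $R$ forward products, and at most $T$ products of both kinds together.
\end{theorem}

\begin{theorem}[Converse] \label{thm_converse}
Assume the model~(\ref{model}), the limit~(\ref{limit}), and (\ref{budget}). For every $R\in\{1,2,\ldots\}\cup\{\infty\}$, $\delta_{+}>\delta$, and $\epsilon>0$,
\begin{equation}
\PP\left(\|\bx-\hx\|^{2}\geq d(s_{R}(\delta_{+}))-\epsilon\right)\to1
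\end{equation}
holds uniformly over all $(T,R)$-algorithms.
\end{theorem}

Let $\mathrm{mse}(T,R)$ be the infimum of $\EE[\|\bx-\hx\|^{2}]$ over all $(T,R)$-algorithms. We let $\delta_{\pm}\to\delta$. For unrestricted rounds, we first let $R\to\infty$ in Theorem~\ref{thm_direct}. This gives the exact trade-off among measurements, products, and rounds.

\begin{corollary} \label{cor_exact}
Under the same assumptions, for every $R\in\{1,2,\ldots\}\cup\{\infty\}$,
\begin{equation}
\mathrm{mse}(T,R)\to d(s_{R}(\delta))
\end{equation}
holds at every continuity point $\delta$ of $s_{R}$, and hence for all but countably many $\delta$. Moreover, define $\delta_{*}(\tau)=\sup_{s\in(0,1]}\delta_{\tau}(s)$. Then $\mathrm{mse}(T,\infty)$ tends to zero for $\delta>\delta_{*}(\tau)$ and stays bounded away from zero for $\delta<\delta_{*}(\tau)$.
\end{corollary}

The two ends of (\ref{recursion}) are familiar formulas. For $\tau=0$ it reads $d(s_{r+1})=\EE[U^{2}1(U^{2}\leq2v(s_{r})/\delta)]$, which is, up to ties, the state evolution of Bayesian AMP~\cite{Takeuchi25}. For $\tau=1$ it stops after one step at the minimizer of $(\delta/2)\log v(s)-s$, which is the information-theoretic formula of \cite{Luneau20}. The main contribution is the whole range $0<\tau<1$. It takes a particularly simple form for constant amplitude.

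\begin{corollary} \label{cor_constant}
Assume in addition $|U|=1$. Then
\begin{equation} \label{harmonic}
\frac{1}{\delta_{*}(\tau)} = \frac{1-\tau}{\delta_{\mathrm{AMP}}} + \frac{\tau}{\delta_{\mathrm{opt}}}.
\end{equation}
If $\delta>\delta_{*}(\tau)$, then $\mathrm{mse}(T,1)\to0$. If $\delta<\delta_{*}(\tau)$, then $\mathrm{mse}(T,\infty)\to1$.
\end{corollary}

In the $(M,T)$-plane, the boundary~(\ref{harmonic}) is the straight line
\begin{equation} \label{line}
\frac{M-T}{2(1+\sigma^{2})} + \frac{T}{2}\log(1+\sigma^{-2}) = k\log(N/k).
\end{equation}
Thus, a non-separable denoiser can beat the AMP threshold, but only with a number of iterations proportional to $M$. Each iteration then replaces $\delta_{\mathrm{AMP}}/\delta_{\mathrm{opt}}-1$ measurements, and no adaptive choice of messages improves this exchange rate.

The line~(\ref{line}) has the following interpretation. The product $\bA\tp\by$ contains the signal in its mean, which is worth $M/\{2(1+\sigma^{2})\}$ nats. A product $\bA\tp\bs{u}$ with $\bs{u}\perp\by$ has zero mean, but its variance in the direction of $\bx$ is reduced by the factor $\sigma^{2}/(1+\sigma^{2})$. This deficit is worth $\{\log(1+\sigma^{-2})-1/(1+\sigma^{2})\}/2$ nats. It is invisible to state evolution, yet it accumulates over $T$ products.

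The theorems count products and not running time. The denoiser in Theorem~\ref{thm_direct} is an exhaustive search. Theorem~\ref{thm_converse} rests on no complexity conjecture, but for an algorithm that reads all of $\bA$ it gives only the information-theoretic bound.

\subsection{Organization}
Section~\ref{sec_direct} defines the algorithm and proves Theorem~\ref{thm_direct}. Section~\ref{sec_converse} proves Theorem~\ref{thm_converse}. Section~\ref{sec_examples} derives Corollary~\ref{cor_constant} and evaluates the thresholds in two examples. Conclusions are drawn in Section~\ref{sec_conclusions}. The lemmas are proved in the appendices.

\subsection{Notation}
Logarithms are natural. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{0}$ counts non-zero elements, and $\bs{e}_{n}$ is the $n$th unit vector. For a subspace $\cU$, the orthogonal projections onto $\cU$ and $\cU^{\perp}$ are $\bP_{\cU}$ and $\bP_{\cU}^{\perp}$. We write
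\begin{equation}
\phi_{\cU}(\bz;v) = (2\pi v)^{-\dim\cU/2}\exp\{-\|\bP_{\cU}\bz\|^{2}/(2v)\},
\end{equation}
and drop the subscript for the whole space. The letter $C$ stands for constants that depend only on $\sigma^{2}$ and $\delta$.

Two standard facts are used repeatedly. First, let $\bG$ be a standard Gaussian matrix with $m\leq M$ rows, and let $\bh$ and $\bh'$ be fixed vectors of bounded norm. Bernstein's inequality~\cite{Vershynin18} gives
\begin{equation} \label{bernstein}
\PP\left(|(\bG\bh)\tp\bG\bh' - m\bh\tp\bh'|>\epsilon M\right)\leq2e^{-\kappa M},
\end{equation}
where $\kappa>0$ depends only on $\epsilon$ and the bound on the norms.

Second, let $d_{N}(s)$ be the sum of the $\lfloor sk\rfloor$ smallest squared non-zero elements of $\bx$. The empirical quantile function of i.i.d.\ integrable variables converges in $L^{1}$. Hence, for some deterministic $\epsilon_{N}\to0$,
\begin{equation} \label{profile}
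\sup_{s\in[0,1]}|d_{N}(s)-d(s)|\leq\epsilon_{N}
\end{equation}
holds with probability tending to one. Both proofs condition on non-zero values satisfying (\ref{profile}) and take $N$ large. Then $\|\bx\|^{2}\leq2$. Also, for each $\eta>0$ there is $\zeta(\eta)>0$ such that any $\zeta(\eta)k$ or fewer elements of $\bx$ form a vector of norm at most $\eta$.

\section{Direct Part} \label{sec_direct}
\subsection{Message-Passing with a Non-Separable Denoiser}
Let $M_{1}=T-2R$ if $\tau>0$ and $M_{1}=0$ if $\tau=0$. Split $(\bA,\by)$ into the first $M_{1}$ rows $(\bA_{1},\by_{1})$ and the remaining $M_{2}=M-M_{1}$ rows $(\bA_{2},\by_{2})$. In the first round, the algorithm reads $\bA_{1}$ with $M_{1}$ adjoint products. Its estimates lie in the finite set
\begin{equation}
\cX = \left\{\bb\in\{\sqrt{k}\log(N/k)\}^{-1}\mathbb{Z}^{N}: \|\bb\|_{0}\leq k,\ \|\bb\|^{2}\leq2\right\}.
\end{equation}

Start from $\hx_{0}=\bs{0}$. Given the previous estimate $\bp=\hx_{r}$, one forward product yields
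\begin{equation}
\bz = \by_{2}-\bA_{2}\bp, \quad \hat{v} = \max\{\sigma^{2},\|\by-\bA\bp\|^{2}/M\},
\end{equation}
and one adjoint product yields $\bA_{2}\tp\bz$. No further product is needed to evaluate
\begin{equation} \label{loss}
\mathcal{L}_{\bp}(\bb) = \frac{M_{1}-2}{2}\log\|\by_{1}-\bA_{1}\bb\|^{2} - \frac{(\bb-\bp)\tp\bA_{2}\tp\bz}{\hat{v}} + \frac{\|\bz\|^{2}\|\bb-\bp\|^{2}}{2\hat{v}^{2}},
\end{equation}
where the first term is omitted for $\tau=0$. Fix $\lambda\in(1,\delta/\delta_{-})$ and set
\begin{equation} \label{denoiser}
\hx_{r+1}\in\argmin_{\bb\in\cX}\left\{\mathcal{L}_{\bp}(\bb) + \lambda\|\bb\|_{0}\log(N/k)\right\}.
\end{equation}
The output is $\hx_{R}$. The algorithm has $R$ rounds and uses $M_{1}+2R\leq T$ products.

\subsection{Proof of Theorem~\ref{thm_direct}}
Condition on $\bx$. Let $\cX(f)$ consist of the vectors in $\cX$ with at most $f$ non-zero elements outside the support of $\bx$. The next lemma holds uniformly in the previous estimate, which is why no Onsager correction is needed.

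\begin{lemma} \label{lem_direct}
For every deterministic $f=o(k)$ there is a deterministic $f'=o(k)$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] For all $\bp\in\cX(f)$, every minimizer in (\ref{denoiser}) belongs to $\cX(f')$.
\item[(b)] Uniformly in $\bp\in\cX(f)$ and $\bb\in\cX(f')$, we have $\mathcal{L}_{\bp}(\bb)/H=g_{\bp}(\|\bx-\bb\|^{2})+c_{\bp}+o(1)$, where $c_{\bp}$ does not depend on $\bb$ and
\begin{equation}
g_{\bp}(t) = \frac{\delta}{2}\left\{\tau\log(\sigma^{2}+t) + \frac{(1-\tau)t}{\sigma^{2}+\|\bx-\bp\|^{2}}\right\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_direct}.
\end{IEEEproof}

Write $s_{r}=s_{r}(\delta_{-})$. We show by induction that, with probability tending to one,
\begin{equation} \label{induction_direct}
\hx_{r}\in\cX(f_{r}) \hbox{ for a deterministic } f_{r}=o(k), \quad \|\bx-\hx_{r}\|^{2}\leq d(s_{r})+o(1).
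\end{equation}
This is clear for $r=0$. Assume it for $r$ and put $\bp=\hx_{r}$. Lemma~\ref{lem_direct}(a) gives the first claim for $r+1$.

For the second claim, let $\hat{d}=\|\bx-\hx_{r+1}\|^{2}$, $\hat{s}=1-\|\hx_{r+1}\|_{0}/k$, and $d_{*}=d(s_{r+1})$. Consider the competitor that keeps the $k-\lfloor s_{r+1}k\rfloor$ elements of $\bx$ with the largest magnitudes and rounds them toward zero onto the grid. It lies in $\cX(0)$ and has square error $d_{*}+o(1)$. Comparing $\hx_{r+1}$ with it and using Lemma~\ref{lem_direct}(b), we obtain
\begin{equation} \label{compare1}
g_{\bp}(\hat{d})-\lambda\hat{s} \leq g_{\bp}(d_{*})-\lambda s_{r+1}+o(1).
\end{equation}

Next, let $g_{-}(t)=(\delta_{-}/2)\{\tau\log(\sigma^{2}+t)+(1-\tau)t/v(s_{r})\}$. The estimate $\hx_{r+1}$ misses at least $\hat{s}k$ non-zero elements, so $\hat{d}\geq d(\hat{s})-o(1)$. Since $s_{r+1}$ minimizes $g_{-}(d(s))-s$,
\begin{equation} \label{compare2}
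g_{-}(\hat{d})-\hat{s} \geq g_{-}(d_{*})-s_{r+1}-o(1).
\end{equation}
Subtracting $\lambda$ times (\ref{compare2}) from (\ref{compare1}) gives
\begin{equation}
(g_{\bp}-\lambda g_{-})(\hat{d}) \leq (g_{\bp}-\lambda g_{-})(d_{*})+o(1).
\end{equation}
We have $\delta>\lambda\delta_{-}$ and $\sigma^{2}+\|\bx-\bp\|^{2}\leq v(s_{r})+o(1)$. The derivative of $g_{\bp}-\lambda g_{-}$ is therefore bounded from below by a positive constant on $[0,8]$, an interval that contains $\hat{d}$ and $d_{*}$. Hence $\hat{d}\leq d_{*}+o(1)$, which completes the induction.

Finally, $\|\bx-\hx_{R}\|^{2}\leq2\|\bx\|^{2}+4$ is uniformly integrable, because $\|\bx\|^{2}$ is an average of i.i.d.\ integrable variables. Thus, (\ref{induction_direct}) for $r=R$ implies Theorem~\ref{thm_direct}.

\section{Converse Part} \label{sec_converse}
\subsection{Proof Overview}
State evolution is unavailable for $\Theta(M)$ arbitrary products, so the proof works with the exact posterior given everything that the algorithm has seen. There are three steps.

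In the first step, the likelihood of the algorithm's observations is computed in closed form by Gaussian conditioning~\cite{Bolthausen14,Bayati11}. This is done for a family of hypotheses in which part of the signal is replaced with Gaussian noise, in the spirit of the null hypotheses in \cite{Reeves20,Takeuchi26}.

In the second step, the signal is split into a resolved part and a remainder whose posterior is spread out. The splitting device comes from communication complexity and combinatorics~\cite{Goos16,Alweiss21}. We prove that no subspace chosen by the algorithm correlates with the remainder, and that the remainder may be replaced with Gaussian noise in the likelihood despite adaptivity.

The third step bounds the likelihood ratio of the resolved part, and thereby its size. This yields one step of (\ref{recursion}) per round. For unrestricted rounds, small errors must not accumulate. We show that the size of the resolved part avoids an interval just beyond the fixed point, and that one round cannot jump over this interval. This argument resembles the use of overlap gaps in \cite{Gamarnik17}.

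\subsection{Hypothesis Testing}
We begin by giving the algorithm side information. Let $B=\lfloor N/k\rfloor$. Draw $k$ disjoint subsets of $\{1,\ldots,N\}$ of size $B$, called sections, uniformly at random. Draw i.i.d.\ values $a_{j}$ distributed as $U/\sqrt{k}$, and a uniform position $\theta_{j}$ in each section $j$. Then $\bx=\sum_{j}a_{j}\bs{e}_{\theta_{j}}$ has the required distribution. We reveal the sections and the values, which turns $\bx$ into the message of a sparse superposition code~\cite{Joseph12}.

Condition on the sections, on values satisfying (\ref{profile}), and on the private randomness. Relabel the sections so that $a_{1}^{2}\leq\cdots\leq a_{k}^{2}$. The positions $\theta=(\theta_{1},\ldots,\theta_{k})$ remain independent and uniform. In the converse we redefine $H=k\log B$, which does not affect (\ref{limit}). For $\cS\subset\{1,\ldots,k\}$, put
\begin{equation}
\theta_{\cS}=(\theta_{j})_{j\in\cS}, \quad \bx_{\cS}=\sum_{j\in\cS}a_{j}\bs{e}_{\theta_{j}}, \quad v_{\cS}=\sigma^{2}+\sum_{j\notin\cS}a_{j}^{2}.
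\end{equation}

A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-\kappa H}$ for all $N\geq N_{0}$. Here $\kappa>0$ and $N_{0}$ may depend on fixed tolerances, but not on the algorithm or on the sets of sections involved. Since $2^{k}$ and $M$ are $e^{o(H)}$, union bounds over all $\cS$ and all rounds preserve this property.

The \emph{transcript} of a procedure consists of its initial data, its queries, and their answers. We denote the spans of its adjoint and forward queries by $\cU$ and $\cV$, respectively.

\begin{lemma} \label{lem_conditioning}
Let $\bG$ be a standard Gaussian matrix with $M$ rows. Suppose that a procedure with initial data independent of $\bG$ makes at most $M$ adjoint and $M+2$ forward products with $\bG$.
\begin{enumerate}
\item[(a)] The transcript determines $\bP_{\cU}\bG$ and $\bG\bP_{\cV}$. Given the transcript, $\bP_{\cU}^{\perp}\bG\bP_{\cV}^{\perp}$ is distributed as $\bP_{\cU}^{\perp}\tilde{\bG}\bP_{\cV}^{\perp}$, with an independent standard Gaussian matrix $\tilde{\bG}$.
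\item[(b)] $\|\bP_{\cU}^{\perp}\bG\bP_{\cV}\|\leq3\sqrt{M}$ holds w.o.p.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_conditioning}.
\end{IEEEproof}

From now on, $\cT$ is the transcript of an arbitrary $(T,\infty)$-algorithm, including $\by$. For $\|\bh\|\leq\|\bx\|$, let $\QQ_{\bh}$ be the hypothesis that $\by$ equals $\bA\bh$ plus independent white Gaussian noise of variance $v_{\emptyset}-\|\bh\|^{2}$. Then $\QQ_{\bx}$ is the true law given $\theta$, while $\QQ_{\bx_{\cS}}$ replaces the sections outside $\cS$ with noise of the same power. The density of $(\bA,\by)$ under $\QQ_{\bh}$ relative to $\QQ_{\bs{0}}$ is
\begin{equation}
\ell(\bh) = \phi(\by-\bA\bh;v_{\emptyset}-\|\bh\|^{2})/\phi(\by;v_{\emptyset}).
\end{equation}

The corresponding density of $\cT$ is $L(\bh)=\EE_{\QQ_{\bs{0}}}[\ell(\bh)\,|\,\cT]$. Under $\QQ_{\bs{0}}$, the vector $\by$ is independent of $\bA$. By Lemma~\ref{lem_conditioning}(a), $\bP_{\cU}^{\perp}\bA\bh$ is then conditionally Gaussian with mean $\bP_{\cU}^{\perp}\bA\bP_{\cV}\bh$ and covariance $\|\bP_{\cV}^{\perp}\bh\|^{2}\bP_{\cU}^{\perp}$. A Gaussian convolution gives
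\begin{equation} \label{likelihood}
L(\bh) = \phi_{\cU}(\by-\bA\bh;v_{\emptyset}-\|\bh\|^{2})\,\Gamma(\bP_{\cV}\bh), \quad
\Gamma(\bp) = \frac{\phi_{\cU^{\perp}}(\by-\bA\bp;v_{\emptyset}-\|\bp\|^{2})}{\phi(\by;v_{\emptyset})}.
\end{equation}

Let $\bx'$ be the signal built from an independent uniform copy $\theta'$ of the positions, and let $\EE'$ average over $\theta'$ only. The true density $Z_{\cS}$ of $\cT$ given $\theta_{\cS}$, and the posterior probability $\pi(\theta_{\cS})$ of $\theta_{\cS}$ given $\cT$, are
\begin{equation} \label{posterior}
Z_{\cS} = \EE'[L(\bx_{\cS}+\bx_{\cS\cc}')], \quad \pi(\theta_{\cS}) = B^{-|\cS|}Z_{\cS}/Z_{\emptyset}.
\end{equation}
Since $L(\bx_{\cJ})$ is a probability density, every fixed set $\cJ$ and $\epsilon>0$ satisfy
\begin{equation} \label{Z_lower}
\PP\left(Z_{\cJ}<e^{-\epsilon H}L(\bx_{\cJ})\right)\leq e^{-\epsilon H}.
\end{equation}

\subsection{Resolved Sections}
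Fix $c\in(0,1)$. A measure $\mu$ on the positions outside $\cS$ is called \emph{spread} if $\mu(\theta_{\cD}=\vartheta)\leq B^{-c|\cD|}$ holds for every non-empty $\cD\subset\cS\cc$ and every $\vartheta$. The next lemma is the reason why $M$ forward products are no better than a few.

\begin{lemma} \label{lem_spread}
For every $\eta>0$ there is $\kappa>0$ such that, for large $N$, every set $\cS$, spread measure $\mu$, and subspace $\cW\subset\RR^{N}$ with $\dim\cW\leq2M$ satisfy
\begin{equation}
\mu\left(\max_{\cD\subset\cS\cc}\|\bP_{\cW}\bx_{\cD}\|>\eta\right)\leq e^{-\kappa H}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_spread}.
\end{IEEEproof}

Fix a deterministic set $\cJ$ of sections, which are conceded to the algorithm. Define the \emph{resolved set} by
\begin{equation} \label{resolved}
\hS=\hS(\theta,\cT) = \hbox{the maximizer of } B^{c|\cS|}\pi(\theta_{\cS}) \hbox{ over all } \cS\supset\cJ,
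\end{equation}
with ties broken in a fixed order. Given $\cT$, let $\mu_{\cS,\vartheta}$ be the conditional posterior $\pi(\,\cdot\,|\,\theta_{\cS}=\vartheta)$ restricted to $\{\theta:\hS(\theta,\cT)=\cS\}$, without renormalization. If $\hS(\theta,\cT)=\cS$ and $\cD\subset\cS\cc$, comparing $\cS$ with $\cS\cup\cD$ in (\ref{resolved}) gives $\pi(\theta_{\cD}|\theta_{\cS})\leq B^{-c|\cD|}$. Hence every $\mu_{\cS,\vartheta}$ is spread. Moreover,
\begin{equation} \label{decomposition}
\pi = \sum_{\cS\supset\cJ}\sum_{\vartheta}\pi(\theta_{\cS}=\vartheta)\,\mu_{\cS,\vartheta}.
\end{equation}
Let $\cW$ be a subspace of dimension at most $2M$ determined by $(\cT,\theta_{\cJ})$. It is fixed within each term of (\ref{decomposition}), and the weights sum to at most $2^{k}$. Lemma~\ref{lem_spread} therefore shows that, for every $\eta>0$,
\begin{equation} \label{invisible}
\max_{\cD\subset\hS\cc}\|\bP_{\cW}\bx_{\cD}\|\leq\eta \quad\hbox{w.o.p.}
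\end{equation}

The reverse of (\ref{Z_lower}) is false for general sets, but it is true for the resolved set.

\begin{lemma} \label{lem_replacement}
For every $\epsilon>0$, $Z_{\hS}\leq e^{\epsilon H}L(\bx_{\hS})$ holds w.o.p.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_replacement}.
\end{IEEEproof}

Let $\Delta=|\hS\setminus\cJ|/k$. Comparing $\hS$ with $\cJ$ in (\ref{resolved}) and using (\ref{posterior}), we find $Z_{\hS}/Z_{\cJ}\geq e^{(1-c)\Delta H}$. With (\ref{Z_lower}) and Lemma~\ref{lem_replacement}, this gives for every $\epsilon>0$
\begin{equation} \label{cost}
(1-c)\Delta \leq \frac{1}{H}\log\frac{L(\bx_{\hS})}{L(\bx_{\cJ})}+\epsilon \quad\hbox{w.o.p.}
\end{equation}
Thus, each newly resolved section costs $(1-c)\log B$ nats in a test between two simple Gaussian hypotheses.

\subsection{Square Error}
The information available in this test depends on what the forward queries have already found.

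\begin{definition}
A subspace $\cW\subset\RR^{N}$ is $(\cI,\eta)$-blind if $\|\bP_{\cW+\spn(\bx_{\cI})}\bx_{\cD}\|\leq\eta$ holds for all $\cD\subset\cI\cc$.
\end{definition}

\begin{lemma} \label{lem_information}
Let $\cI\subset\cJ$ be deterministic, $\epsilon>0$, and $\eta\in(0,1)$. The following hold w.o.p.
\begin{enumerate}
\item[(a)] Without any condition on $\cV$,
\begin{equation} \label{info_a}
\log\frac{L(\bx_{\hS})}{L(\bx_{\cJ})} \leq \frac{M}{2}\log\frac{v_{\cJ}}{v_{\hS}}+\epsilon H.
\end{equation}
\item[(b)] If $\cV$ is $(\cI,\eta)$-blind, then
\begin{equation} \label{info_b}
\log\frac{L(\bx_{\hS})}{L(\bx_{\cJ})} \leq \frac{T}{2}\log\frac{v_{\cJ}}{v_{\hS}} + \frac{M-T}{2}\cdot\frac{v_{\cJ}-v_{\hS}}{v_{\cI}} + C\eta H.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_information}.
\end{IEEEproof}

Let $\cJ(s)=\{\lfloor sk\rfloor+1,\ldots,k\}$ be the set of the strongest sections. The following proposition describes one round.

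\begin{proposition} \label{prop_round}
Let $\delta_{+}>\delta$ and $0\leq s''\leq s'\leq1$, where $s''$ minimizes $\Phi_{\delta_{+}}(\,\cdot\,;s')$. For every $\eta'>0$ there is $\eta>0$ with the following property. For any $(T,\infty)$-algorithm and any subspace $\cW$ of dimension at most $M+1$ determined by $\cT$, the implication
\begin{equation} \label{implication}
\cV \hbox{ is $(\cJ(s'),\eta)$-blind} \quad\Longrightarrow\quad \cW \hbox{ is $(\cJ(s''),\eta')$-blind}
\end{equation}
holds w.o.p. If $s'=s''$, then one value $\eta=\eta_{0}$ works for all $\eta'>0$.
\end{proposition}
\begin{IEEEproof}
Take $\cI=\cJ(s')$, $\cJ=\cJ(s'')$, and $c=(1-\delta/\delta_{+})/2$. For $\cD\subset\cJ\cc$ and $\cW'=\cW+\spn(\bx_{\cJ})$, we have
\begin{equation}
\|\bP_{\cW'}\bx_{\cD}\| \leq \|\bx_{\hS\setminus\cJ}\| + \|\bP_{\cW'}\bx_{\cD\setminus\hS}\|.
\end{equation}
By (\ref{invisible}), the last term is at most $\eta'/2$ for all $\cD$ w.o.p. It therefore suffices to show that, w.o.p., the premise of (\ref{implication}) implies $\Delta\leq\zeta(\eta'/2)$.

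Let $\hat{s}=1-|\hS|/k$. Then $\hat{s}\leq s''$ and $\Delta=s''-\hat{s}+o(1)$. From (\ref{profile}) we have $v_{\cI}=v(s')+o(1)$, $v_{\cJ}=v(s'')+o(1)$, and $v_{\hS}\geq v(\hat{s})-o(1)$. Multiplying $\Phi_{\delta_{+}}(s'';s')\leq\Phi_{\delta_{+}}(\hat{s};s')$ by $\delta/\delta_{+}=1-2c$ gives
\begin{equation} \label{minimality}
\frac{\delta}{2}\left\{\tau\log\frac{v(s'')}{v(\hat{s})} + (1-\tau)\frac{v(s'')-v(\hat{s})}{v(s')}\right\} \leq (1-2c)(s''-\hat{s}).
\end{equation}
Combine (\ref{cost}) for $\epsilon=\eta$ with (\ref{info_b}) and (\ref{minimality}). W.o.p., the premise implies $(1-c)\Delta\leq(1-2c)\Delta+C\eta$, that is,
\begin{equation} \label{no_jump}
\Delta\leq C\eta/c.
\end{equation}
A sufficiently small $\eta$ proves the first claim.

Now let $s'=s''$ and put $q=v(s'')/v(\hat{s})\geq1$. From $1-1/q\leq\log q\leq q(1-1/q)$ and (\ref{minimality}),
\begin{equation} \label{local}
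\frac{\delta}{2}\log q \leq q\cdot\frac{\delta}{2}\left\{\tau\log q+(1-\tau)(1-1/q)\right\} \leq q(1-2c)(s''-\hat{s}).
\end{equation}
By the continuity of $v$, there is $\rho>0$ such that $q(1-2c)\leq1-3c/2$ whenever $s''-\hat{s}\leq2\rho$. If $\Delta\leq\rho$, then (\ref{cost}), (\ref{info_a}), and (\ref{local}) give $(1-c)\Delta\leq(1-3c/2)\Delta+3\epsilon$. Hence, for every $\epsilon>0$,
\begin{equation} \label{gap}
\Delta\notin(6\epsilon/c,\rho] \quad\hbox{w.o.p.}
\end{equation}
Choose $\eta_{0}$ so that the bound in (\ref{no_jump}) is at most $\rho$. This choice does not involve $\eta'$. Then choose $\epsilon$ with $6\epsilon/c\leq\zeta(\eta'/2)$. The second claim follows from (\ref{no_jump}) and (\ref{gap}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_converse}]
Write $s_{r}=s_{r}(\delta_{+})$. Let $n=R$ for finite $R$ and $n=2M$ for $R=\infty$. After deleting or appending empty rounds, the algorithm has exactly $n$ rounds. Let $\cT_{r}$ and $\cV_{r}$ be the transcript and the forward span after round $r$, with $\cT_{0}=\by$ and $\cV_{0}=\{\bs{0}\}$. Put $\cV_{n+1}=\cV_{n}+\spn(\hx)$. Then $\cV_{r+1}$ is determined by $\cT_{r}$ for all $r\leq n$. Each $\cT_{r}$ is itself the transcript of a $(T,\infty)$-algorithm, so Proposition~\ref{prop_round} applies to it with $\cV=\cV_{r}$ and $\cW=\cV_{r+1}$.

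For finite $R$, we claim that $\cV_{r+1}$ is $(\cJ(s_{r}),\eta)$-blind w.o.p., for every $\eta>0$ and $r\leq R$. For $r=0$ we have $\cJ(s_{0})=\emptyset$, and $\by$ is independent of $\theta$. The claim then follows from Lemma~\ref{lem_spread} for the uniform measure. The step from $r-1$ to $r$ is Proposition~\ref{prop_round} for $\cT_{r}$ with $(s',s'')=(s_{r-1},s_{r})$.

For $R=\infty$, Proposition~\ref{prop_recursion} allows $s'=s''=s_{\infty}$. Fix $\eta\in(0,\eta_{0}]$. The subspace $\cV_{0}$ is $(\cJ(s_{\infty}),\eta)$-blind, because different sections are disjoint. By the second claim of Proposition~\ref{prop_round}, this property passes from $\cV_{r}$ to $\cV_{r+1}$ with the same $\eta$, w.o.p. We take a union bound over the $2M+1$ steps.

In both cases, $\cV_{n+1}$ is $(\cJ,\eta)$-blind w.o.p.\ for $\cJ=\cJ(s_{R})$ and every small $\eta$. The subspace $\cW'=\cV_{n+1}+\spn(\bx_{\cJ})$ contains both $\hx$ and $\bx_{\cJ}$. Therefore,
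\begin{equation}
\|\bx-\hx\|^{2} \geq \|\bP_{\cW'}^{\perp}\bx\|^{2} = \|\bx_{\cJ\cc}\|^{2}-\|\bP_{\cW'}\bx_{\cJ\cc}\|^{2} \geq d(s_{R})-\epsilon_{N}-\eta^{2}.
\end{equation}
All bounds are uniform in the quantities on which we conditioned, and (\ref{profile}) holds with probability tending to one. This proves Theorem~\ref{thm_converse}.
\end{IEEEproof}

\section{Numerical Examples} \label{sec_examples}
The numbers in this section are evaluations of the asymptotic formulas. They are not finite-size simulations.

\subsection{Constant Amplitude}
\begin{IEEEproof}[Proof of Corollary~\ref{cor_constant}]
For $|U|=1$ we have $d(s)=s$. The potential $\Phi_{\delta}(\,\cdot\,;1)$ is concave, so its largest minimizer is $0$ or $1$. Moreover,
\begin{equation}
\Phi_{\delta}(0;1)-\Phi_{\delta}(1;1) = 1-\delta\left(\frac{\tau}{\delta_{\mathrm{opt}}}+\frac{1-\tau}{\delta_{\mathrm{AMP}}}\right).
\end{equation}
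If this difference is negative, then $s_{1}(\delta)=0$. If it is positive, then $s_{r}(\delta)=1$ for all $r$. Either sign persists for $\delta_{\pm}$ close to $\delta$. Theorems~\ref{thm_direct} and \ref{thm_converse}, together with the trivial estimate $\hx=\bs{0}$, give the two limits and hence (\ref{harmonic}).
\end{IEEEproof}

Table~\ref{table1} lists the threshold~(\ref{harmonic}). At 40~dB, the SNR simulated in \cite{Takeuchi26}, each adjoint product replaces about $8.2$ measurements. A budget of $T=M/10$ lowers the threshold from $2.00$ to $1.10$.

\begin{table}[t]
\centering
\caption{Threshold $\delta_{*}(\tau)$ for constant amplitude}
\label{table1}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$1/\sigma^{2}$ & $\tau=0$ & $\tau=0.1$ & $\tau=0.25$ & $\tau=0.5$ & $\tau=1$ \\
\hline
10 dB & 2.20 & 1.89 & 1.56 & 1.21 & 0.83 \\
20 dB & 2.02 & 1.48 & 1.05 & 0.71 & 0.43 \\
40 dB & 2.00 & 1.10 & 0.66 & 0.39 & 0.22 \\
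\hline
\end{tabular}
\end{table}

\subsection{Two Amplitudes}
Additional rounds are useless for constant amplitude, but not in general. Let $U^{2}$ take the values $0.2$ and $1.8$ with equal probability, and let $\sigma^{2}=0.01$. The potential is concave on $[0,1/2]$ and on $[1/2,1]$, so the recursion stays in $\{0,1/2,1\}$.

For $\tau=1/4$ and one round, the optimal error is $1$ below $\delta\approx0.82$, equals $0.1$ between $0.82$ and $1.48$, and vanishes above $1.48$. With two rounds it vanishes already above $0.82$, and further rounds give no gain. For comparison, the thresholds with unrestricted rounds are $1.12$ at $\tau=0$ and $0.43$ at $\tau=1$.

\section{Conclusions} \label{sec_conclusions}
For i.i.d.\ Gaussian sensing, Gaussian noise of fixed variance, and sublinear sparsity, the recursion~(\ref{recursion}) gives the smallest square error attainable with a given number of matrix--vector products and rounds, outside a countable set of $\delta$. For constant amplitude, the gap between AMP and the information-theoretic limit closes along a straight line in the numbers of measurements and iterations. Non-separable denoisers do not lower the threshold with $o(M)$ iterations, and they lower it by exactly the amount in (\ref{harmonic}) with $\tau M$ iterations.

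The factorization~(\ref{likelihood}) uses the isotropy of both the matrix and the noise. The corresponding trade-offs for orthogonally invariant matrices and for generalized linear measurements are not settled here.

\appendices

\section{Proof of Proposition~\ref{prop_recursion}} \label{app_recursion}
If $\tilde{\delta}\geq\delta$ and $\tilde{s}\leq s'$, then $\Phi_{\tilde{\delta}}(\,\cdot\,;\tilde{s})-\Phi_{\delta}(\,\cdot\,;s')$ is non-decreasing. Adding a non-decreasing function cannot increase the largest minimizer. Since $s_{1}\leq s_{0}=1$, both monotonicity claims follow by induction on $r$. Letting $r\to\infty$ in $\Phi_{\delta}(s_{r+1};s_{r})\leq\Phi_{\delta}(s;s_{r})$ shows that $s_{\infty}$ minimizes $\Phi_{\delta}(\,\cdot\,;s_{\infty})$.

The inequality $\delta\leq\delta_{\tau}(s)$ says exactly that $\Phi_{\delta}(t;s)\geq\Phi_{\delta}(s;s)$ for all $t<s$. Hence $s_{\infty}$ belongs to the set in the proposition. Conversely, let $s$ belong to this set and suppose $s\leq s_{r}$. For all $t<s$,
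\begin{equation}
\Phi_{\delta}(t;s_{r})-\Phi_{\delta}(s;s_{r}) \geq \Phi_{\delta}(t;s)-\Phi_{\delta}(s;s)\geq0,
\end{equation}
so $s_{r+1}\geq s$. By induction, $s_{\infty}\geq s$.

\section{Proof of Lemma~\ref{lem_direct}} \label{app_direct}
\subsection{Counting}
A vector in $\cX$ corresponds to an integer vector of $\ell_{1}$ norm at most $\sqrt{2}H$. The number of such vectors with a given support is at most
\begin{equation}
2^{k}\binom{k+\lfloor\sqrt{2}H\rfloor}{k} = e^{O(k\log\log(N/k))} = e^{o(H)}.
\end{equation}
Also, $\binom{N}{j}\leq(N/k)^{j}k^{j}/j!\leq(N/k)^{j}e^{k}$. Hence $|\cX(f)|=e^{o(H)}$ for $f=o(k)$.

\subsection{False Alarms}
Fix $\bp\in\cX(f)$ and $\bb\in\cX$. Write $\bb=\bb'+\bh$, where $\bb'\in\cX$ is the restriction of $\bb$ to the union of the supports of $\bx$ and $\bp$. Since $\|\bb-\bp\|^{2}=\|\bb'-\bp\|^{2}+\|\bh\|^{2}$,
\begin{equation} \label{false_alarm}
e^{\mathcal{L}_{\bp}(\bb')-\mathcal{L}_{\bp}(\bb)} = \frac{\|\by_{1}-\bA_{1}\bb'-\bA_{1}\bh\|^{2-M_{1}}}{\|\by_{1}-\bA_{1}\bb'\|^{2-M_{1}}}\exp\left(\frac{\bz\tp\bA_{2}\bh}{\hat{v}}-\frac{\|\bz\|^{2}\|\bh\|^{2}}{2\hat{v}^{2}}\right),
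\end{equation}
without the first factor if $\tau=0$. The vectors $\bA_{1}\bh$ and $\bA_{2}\bh$ are independent isotropic Gaussian vectors. They are independent of $(\by,\bA\bp,\bA\bb')$, which involves other columns of $\bA$. Condition on the latter triple. The first factor in (\ref{false_alarm}) has mean at most one, because $\|\cdot\|^{2-M_{1}}$ is superharmonic on $\RR^{M_{1}}$. The second factor has mean one.

For each $j\leq k$, at most $(N/k)^{j}e^{o(H)}$ pairs $(\bp,\bb)$ have $\|\bh\|_{0}=j$. By Markov's inequality and a union bound, with probability tending to one all pairs satisfy
\begin{equation}
\mathcal{L}_{\bp}(\bb')-\mathcal{L}_{\bp}(\bb) \leq \|\bh\|_{0}\log(N/k)+o(H),
\end{equation}
with a deterministic term $o(H)$. If $\bb$ is a minimizer in (\ref{denoiser}), the left-hand side is at least $\lambda\|\bh\|_{0}\log(N/k)$. Since $\lambda>1$, we obtain $\|\bh\|_{0}=o(k)$. This proves (a) with $f'=f+o(k)$.

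\subsection{Uniform Approximation}
Apply (\ref{bernstein}) to $[\bA,\bw/\sigma]$ and to its two blocks of rows, and take a union bound over the $e^{o(H)}$ pairs in $\cX(f)\times\cX(f')$. With $v_{\bp}=\sigma^{2}+\|\bx-\bp\|^{2}$, the following hold uniformly with probability tending to one:
\begin{gather}
\hat{v}=v_{\bp}+o(1), \quad \|\bz\|^{2}=M_{2}v_{\bp}+o(H), \quad (\bb-\bp)\tp\bA_{2}\tp\bz = M_{2}(\bb-\bp)\tp(\bx-\bp)+o(H), \\
\|\by_{1}-\bA_{1}\bb\|^{2} = M_{1}(\sigma^{2}+\|\bx-\bb\|^{2})+o(H).
\end{gather}
The last two terms in (\ref{loss}) therefore sum to $M_{2}(\|\bx-\bb\|^{2}-\|\bx-\bp\|^{2})/(2v_{\bp})+o(H)$. For $\tau>0$, the first term is a constant plus $(M_{1}/2)\log(\sigma^{2}+\|\bx-\bb\|^{2})+o(H)$. Since $M_{1}/H\to\delta\tau$ and $M_{2}/H\to\delta(1-\tau)$, we obtain (b).

\section{Proof of Lemma~\ref{lem_conditioning}} \label{app_conditioning}
We may process the products one at a time and orthonormalize each query against the earlier queries of the same kind. Statement (a) is true before the first product. Suppose that it is true for the current spans, and let the next query be a unit vector $\bs{v}\perp\cV$, determined by the current transcript. The only new information in $\bG\bs{v}$ is $\bP_{\cU}^{\perp}\bG\bs{v}$. This is one column of the conditionally standard Gaussian block in a suitable orthonormal basis, so it is independent of the other columns. The same argument applies to an adjoint query and the rows. This proves (a) by induction.

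For (b), let $\bs{v}_{1},\bs{v}_{2},\ldots$ be the orthonormalized forward queries, and let $\cU_{t}\subset\cU$ be the adjoint span when $\bs{v}_{t}$ is asked. By (a), $\bP_{\cU_{t}}^{\perp}\bG\bs{v}_{t}$ has the law $\mathcal{N}(\bs{0},\bP_{\cU_{t}}^{\perp})$ given the past. Adding a fresh $\mathcal{N}(\bs{0},\bP_{\cU_{t}})$ vector gives i.i.d.\ standard Gaussian vectors $\bs{g}_{t}$, which we pad to $M+2$ vectors. We have $\bP_{\cU}^{\perp}\bG\bs{v}_{t}=\bP_{\cU}^{\perp}\bs{g}_{t}$. Hence $\|\bP_{\cU}^{\perp}\bG\bP_{\cV}\|\leq\|[\bs{g}_{1},\ldots,\bs{g}_{M+2}]\|$. The last norm exceeds $\sqrt{M}+\sqrt{M+2}+u$ with probability at most $e^{-u^{2}/2}$~\cite{Davidson01}. Taking $u=\sqrt{M}/2$ proves (b).

\section{Proof of Lemma~\ref{lem_spread}} \label{app_spread}
We construct a small family of short lists of indices, such that any partial signal correlated with $\cW$ has many positions in one list. The construction uses Maurey's sampling argument~\cite{Pisier81}.

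Let $\alpha=1/\log B$ and $\Lambda_{0}=\{n:\|\bP_{\cW}\bs{e}_{n}\|^{2}>\alpha^{2}\}$. Since $\sum_{n}\|\bP_{\cW}\bs{e}_{n}\|^{2}=\dim\cW$, we have $|\Lambda_{0}|\leq2M/\alpha^{2}$. Let $\mathcal{F}$ be the set of all vectors $\bx_{\cD}$ with $|\cD|\leq3\alpha k$, over all possible positions. Then $|\mathcal{F}|\leq2^{k}B^{3\alpha k}=(2e^{3})^{k}$. For $\bs{f}\in\mathcal{F}$, let $\bs{q}_{\bs{f}}=\bP_{\cW}\bs{f}/\|\bP_{\cW}\bs{f}\|$, or $\bs{q}_{\bs{f}}=\bs{0}$ if $\bP_{\cW}\bs{f}=\bs{0}$. Define
\begin{equation}
\Lambda_{\bs{f}} = \Lambda_{0}\cup\{n: [\bs{q}_{\bs{f}}]_{n}^{2}>\alpha^{2}/k\}.
\end{equation}
Then $|\Lambda_{\bs{f}}|\leq(2M+k)/\alpha^{2}\leq Ck(\log B)^{3}$.

Take any $\bh=\bx_{\cD}$ with $\cD\subset\cS\cc$. Write $\bh=\bh_{0}+\bh_{1}$, where $\bh_{0}$ is the restriction of $\bh$ to $\Lambda_{0}$. Form $\bs{f}$ by keeping each non-zero element of $\bh_{1}$ independently with probability $\alpha$. Then $\EE[\|\bs{f}\|_{0}]\leq\alpha k$ and
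\begin{equation}
\EE\left[\|\bP_{\cW}(\bs{f}/\alpha-\bh_{1})\|^{2}\right] \leq \frac{1}{\alpha}\sum_{n}[\bh_{1}]_{n}^{2}\|\bP_{\cW}\bs{e}_{n}\|^{2} \leq 2\alpha.
\end{equation}
By Markov's inequality, some realization satisfies both $\bs{f}\in\mathcal{F}$ and $\|\bP_{\cW}(\bs{f}/\alpha-\bh_{1})\|\leq\sqrt{6\alpha}$. For this realization, $\|\bP_{\cW}\bh_{1}\|\leq\bs{q}_{\bs{f}}\tp\bh_{1}+2\sqrt{6\alpha}$. The indices outside $\Lambda_{\bs{f}}$ contribute at most $\alpha\|\bh_{1}\|_{1}/\sqrt{k}\leq\sqrt{2}\alpha$ to $\bs{q}_{\bs{f}}\tp\bh_{1}$. Writing $\bh|_{\Lambda_{\bs{f}}}$ for the restriction of $\bh$ to $\Lambda_{\bs{f}}$, we conclude
\begin{equation}
\|\bP_{\cW}\bh\| \leq 2\left\|\bh|_{\Lambda_{\bs{f}}}\right\| + \sqrt{2}\alpha+2\sqrt{6\alpha}.
\end{equation}

Suppose $\|\bP_{\cW}\bh\|>\eta$. Since $\alpha\to0$, the restriction has norm larger than $\eta/3$. Thus, at least $m=\lceil\zeta(\eta/3)k\rceil$ of the positions outside $\cS$ lie in $\Lambda_{\bs{f}}$. A given set of $m$ indices can consist of such positions only if its indices lie in distinct sections outside $\cS$. This event then has measure at most $B^{-cm}$, because $\mu$ is spread. The measure in the lemma is therefore at most
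\begin{equation}
\sum_{\bs{f}\in\mathcal{F}}\binom{|\Lambda_{\bs{f}}|}{m}B^{-cm} \leq (2e^{3})^{k}\left(\frac{eCk(\log B)^{3}}{mB^{c}}\right)^{m} = e^{-c\zeta(\eta/3)H+o(H)}.
\end{equation}

\section{Proof of Lemma~\ref{lem_replacement}} \label{app_replacement}
\subsection{An Enlarged Transcript}
Fix $\cS\supset\cJ$. Given $\theta$, consider the procedure that has the initial data $\bw$, asks for $\bA\bx_{\cS}$ and $\bA\bx_{\cS\cc}$, forms $\by$, and then runs the algorithm. Lemma~\ref{lem_conditioning} applies to this procedure under the true law. Denote its transcript by $\cT'$. Its adjoint span is $\cU$ and its forward span is $\cW=\cV+\spn(\bx_{\cS},\bx_{\cS\cc})$. The event
\begin{equation}
\mathcal{G}_{\cS} = \left\{\|\bw\|\leq2\sigma\sqrt{M},\ \|\bP_{\cU}^{\perp}\bA\bP_{\cW}\|\leq3\sqrt{M}\right\}
\end{equation}
is determined by $\cT'$ and holds w.o.p.

On $\mathcal{G}_{\cS}$, every $\bp\in\cV$ with $\|\bp\|\leq\|\bx\|$ satisfies $\|\bP_{\cU}^{\perp}(\by-\bA\bp)\|\leq C\sqrt{M}$, because $\bx-\bp\in\cW$. It also satisfies $v_{\emptyset}-\|\bp\|^{2}\geq\sigma^{2}$. Differentiating $\log\Gamma$ in (\ref{likelihood}) along $\cV$, we find that on $\mathcal{G}_{\cS}$ any two such vectors satisfy
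\begin{equation} \label{lipschitz}
|\log\Gamma(\bp)-\log\Gamma(\bp')|\leq CH\|\bp-\bp'\|.
\end{equation}

\subsection{Restriction to Uncorrelated Candidates}
Fix $\eta\in(0,1)$, and take $\kappa\leq\eta$ as in Lemma~\ref{lem_spread}. By (\ref{decomposition}), the event that $\hS=\cS$ while $\mu_{\cS,\theta_{\cS}}$ has total mass below $e^{-\kappa H/2}$ has probability at most $e^{-\kappa H/2}$. Exclude this event and assume $\hS=\cS$.

Lemma~\ref{lem_spread} holds for every subspace of dimension at most $2M$. In particular, it holds for the realized $\cW$, although $\cW$ depends on $\theta$. Given $\theta_{\cS}'=\theta_{\cS}$, the candidates $\theta'$ with $\|\bP_{\cW}\bx_{\cS\cc}'\|\leq\eta$ thus have posterior probability at least $e^{-\kappa H/2}-e^{-\kappa H}\geq e^{-\eta H}$. Equivalently,
\begin{equation} \label{restriction}
Z_{\cS}\leq e^{\eta H}\,\EE'\left[L(\bx_{\cS}+\bx_{\cS\cc}')\,1(\|\bP_{\cW}\bx_{\cS\cc}'\|\leq\eta)\right].
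\end{equation}

\subsection{Expectation for One Candidate}
Fix $\theta$ and $\theta'$. Put $\bh=\bx_{\cS\cc}'$ and $\mathcal{E}=\mathcal{G}_{\cS}\cap\{\|\bP_{\cW}\bh\|\leq\eta\}$. We prove
\begin{equation} \label{one_candidate}
\EE\left[1(\mathcal{E})\frac{L(\bx_{\cS}+\bh)}{L(\bx_{\cS})}\right]\leq e^{C\eta H},
\end{equation}
where the expectation is over $\bA$ and $\bw$. Let $\beta=\bh\tp\bx_{\cS\cc}$. Since $\bx_{\cS\cc}\in\cW$, the event $\mathcal{E}$ is empty unless $|\beta|\leq\sqrt{2}\eta$, which we now assume. With $\bz=\by-\bA\bx_{\cS}=\bA\bx_{\cS\cc}+\bw$, define
\begin{equation}
X_{1} = \frac{\phi_{\cU}(\bz-\bA\bh;\sigma^{2})}{\phi_{\cU}(\bz;v_{\cS})}, \quad X_{2} = \frac{\phi_{\cU^{\perp}}(\bz-\bA\bh;\sigma^{2})}{\phi_{\cU^{\perp}}(\bz;v_{\cS})}.
\end{equation}
By (\ref{likelihood}) and (\ref{lipschitz}), the ratio in (\ref{one_candidate}) is at most $e^{C\eta H}X_{1}$ on $\mathcal{E}$.

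The factor $X_{1}$ depends on the adaptive subspace $\cU$, but the product $X_{1}X_{2}$ does not. We therefore insert $X_{2}$. Both $X_{1}$ and $\mathcal{E}$ are determined by $\cT'$. Lemma~\ref{lem_conditioning}(a) and $\sigma^{2}+\|\bh\|^{2}=v_{\cS}$ give
\begin{equation} \label{X2}
\EE[X_{2}\,|\,\cT'] = \frac{\phi_{\cU^{\perp}}(\bz-\bA\bP_{\cW}\bh;v_{\cS}-\|\bP_{\cW}\bh\|^{2})}{\phi_{\cU^{\perp}}(\bz;v_{\cS})}.
\end{equation}
On $\mathcal{E}$ we have $\|\bP_{\cU}^{\perp}\bz\|\leq C\sqrt{M}$ and $\|\bP_{\cU}^{\perp}\bA\bP_{\cW}\bh\|\leq3\eta\sqrt{M}$. The two variances in (\ref{X2}) are at least $\sigma^{2}$ and differ by at most $\eta^{2}$. Hence (\ref{X2}) is at least $e^{-C\eta H}$ on $\mathcal{E}$, and
\begin{equation}
\EE[1(\mathcal{E})X_{1}]\leq e^{C\eta H}\EE[X_{1}X_{2}].
\end{equation}

The last expectation factorizes over the $M$ rows. Let $\psi$ be the centered bivariate Gaussian density with both variances $v_{\cS}$ and covariance $\beta$. One row contributes
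\begin{equation}
\int\frac{\psi(z,z)}{\phi(z;v_{\cS})}\,dz = \frac{\sqrt{2\pi v_{\cS}}}{2\pi\sqrt{v_{\cS}^{2}-\beta^{2}}}\int\exp\left(-\frac{z^{2}}{v_{\cS}+\beta}+\frac{z^{2}}{2v_{\cS}}\right)dz = \frac{v_{\cS}}{v_{\cS}-\beta}.
\end{equation}
Since $v_{\cS}-\beta\geq\sigma^{2}$, this is at most $1+|\beta|/\sigma^{2}$. Thus $\EE[X_{1}X_{2}]\leq e^{C\eta H}$, and (\ref{one_candidate}) follows.

Average (\ref{one_candidate}) over $\theta'$ and $\theta$, and apply Markov's inequality. W.o.p., the expectation $\EE'$ in (\ref{restriction}) is at most $e^{(C+1)\eta H}L(\bx_{\cS})$. A union bound over $\cS$ gives $Z_{\hS}\leq e^{(C+2)\eta H}L(\bx_{\hS})$ w.o.p. Since $\eta$ is arbitrary, Lemma~\ref{lem_replacement} holds.

\section{Proof of Lemma~\ref{lem_information}} \label{app_information}
\subsection{Comparison with the Whole Matrix}
Fix $\cS\supset\cJ$ and $\theta_{\cS}$. Two changes of measure give
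\begin{equation}
\EE_{\QQ_{\bx_{\cS}}}\left[\frac{\ell(\bx_{\cJ})}{\ell(\bx_{\cS})}\cdot\frac{L(\bx_{\cS})}{L(\bx_{\cJ})}\right] = \EE_{\QQ_{\bx_{\cJ}}}\left[\frac{L(\bx_{\cS})}{L(\bx_{\cJ})}\right] = 1.
\end{equation}
By Markov's inequality, except with $\QQ_{\bx_{\cS}}$-probability at most $e^{-\epsilon H/2}$,
\begin{equation}
\log\frac{L(\bx_{\cS})}{L(\bx_{\cJ})} \leq \frac{M}{2}\log\frac{v_{\cJ}}{v_{\cS}} + \frac{\|\by-\bA\bx_{\cJ}\|^{2}}{2v_{\cJ}} - \frac{\|\by-\bA\bx_{\cS}\|^{2}}{2v_{\cS}} + \frac{\epsilon H}{2}.
\end{equation}
Under $\QQ_{\bx_{\cS}}$, the two residuals are white Gaussian vectors with variances $v_{\cJ}$ and $v_{\cS}$. By (\ref{bernstein}), the set $\mathcal{B}$ of transcripts that violate (\ref{info_a}) with $\cS$ in place of $\hS$ has $\QQ_{\bx_{\cS}}$-probability at most $e^{-\kappa H}$, for some $\kappa=\kappa(\epsilon)>0$.

The true density of $\cT$ given $\theta_{\cS}$ is $Z_{\cS}$. Hence $\mathcal{B}\cap\{Z_{\cS}\leq e^{\kappa H/2}L(\bx_{\cS})\}$ has true probability at most $e^{-\kappa H/2}$. A union bound over $\cS$ and Lemma~\ref{lem_replacement} with tolerance $\kappa/2$ prove (a).

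\subsection{Residual Energy in the Adjoint Span}
Condition on $\theta$ and fix $\cS\supset\cI$. We treat the noise as one more column. Let $\bG=[\bA,\bw/\sigma]$, embed $\RR^{N}$ in $\RR^{N+1}$, and put
\begin{equation}
\bxi_{\cS}=\bx_{\cS\cc}+\sigma\bs{e}_{N+1}, \quad \bz_{\cS}=\by-\bA\bx_{\cS}=\bG\bxi_{\cS}, \quad \bh=\bxi_{\cS}-\frac{v_{\cS}}{v_{\cI}}\bxi_{\cI}.
\end{equation}
Since $\bxi_{\cS}\tp\bxi_{\cI}=\|\bxi_{\cS}\|^{2}=v_{\cS}$, we have $\bh\perp\bxi_{\cI}$ and $\|\bh\|^{2}=v_{\cS}(1-v_{\cS}/v_{\cI})$.

Consider the procedure on $\bG$ that asks for $\bG\bxi_{\cI}$ and $\bG\bx_{\cI}$, forms their sum $\by$, and runs the algorithm. The last element of each adjoint answer is withheld from the algorithm. Lemma~\ref{lem_conditioning} applies to this procedure. Its adjoint span is $\cU$. Its forward span is $\bar{\cV}=\cV'+\spn(\bxi_{\cI})$, with $\cV'=\cV+\spn(\bx_{\cI})$.

If $\cV$ is $(\cI,\eta)$-blind, then $\|\bP_{\cV'}\bxi_{\cS}\|\leq\eta$ and $\|\bP_{\cV'}\bxi_{\cI}\|\leq\eta$, so $\|\bP_{\cV'}\bh\|\leq2\eta$. Moreover, $\bh\tp\bP_{\cV'}^{\perp}\bxi_{\cI}=-\bh\tp\bP_{\cV'}\bxi_{\cI}$ and $\|\bP_{\cV'}^{\perp}\bxi_{\cI}\|\geq\sigma$. Therefore,
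\begin{equation} \label{h_small}
\|\bP_{\bar{\cV}}\bh\| \leq \|\bP_{\cV'}\bh\| + \frac{|\bh\tp\bP_{\cV'}^{\perp}\bxi_{\cI}|}{\|\bP_{\cV'}^{\perp}\bxi_{\cI}\|} \leq 2\eta+\frac{2\eta^{2}}{\sigma}.
\end{equation}

Let $t=\dim\cU\leq T$, and decompose
\begin{equation} \label{three_terms}
\bP_{\cU}^{\perp}\bz_{\cS} = \frac{v_{\cS}}{v_{\cI}}\bP_{\cU}^{\perp}\bz_{\cI} + \bP_{\cU}^{\perp}\bG\bP_{\bar{\cV}}\bh + \bP_{\cU}^{\perp}\bG\bP_{\bar{\cV}}^{\perp}\bh.
\end{equation}
The enlarged transcript determines the first two terms and whether $\cV$ is blind. The first term has norm at most $C\sqrt{M}$ w.o.p., by (\ref{bernstein}). Under blindness, the second has norm at most $C\eta\sqrt{M}$ w.o.p., by Lemma~\ref{lem_conditioning}(b) and (\ref{h_small}). Given the enlarged transcript, the third has the law $\mathcal{N}(\bs{0},\|\bP_{\bar{\cV}}^{\perp}\bh\|^{2}\bP_{\cU}^{\perp})$. W.o.p., its squared norm is within $\eta M$ of $(M-t)\|\bP_{\bar{\cV}}^{\perp}\bh\|^{2}$, and its inner product with the first term is at most $\eta M$ in absolute value.

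Write $O(\eta H)$ for terms bounded by $C\eta H$. W.o.p., blindness thus implies
\begin{equation}
\|\bP_{\cU}^{\perp}\bz_{\cS}\|^{2} = \frac{v_{\cS}^{2}}{v_{\cI}^{2}}\|\bP_{\cU}^{\perp}\bz_{\cI}\|^{2} + (M-t)v_{\cS}\left(1-\frac{v_{\cS}}{v_{\cI}}\right) + O(\eta H).
\end{equation}
By (\ref{bernstein}), $\|\bz_{\cS}\|^{2}=Mv_{\cS}+O(\eta H)$ holds w.o.p. Subtracting the two expressions gives
\begin{equation} \label{energy}
\frac{\|\bP_{\cU}\bz_{\cS}\|^{2}}{v_{\cS}} = t+\frac{v_{\cS}}{v_{\cI}}K+O(\eta H), \quad\hbox{with } K=M-t-\frac{\|\bP_{\cU}^{\perp}\bz_{\cI}\|^{2}}{v_{\cI}}\leq M-t.
\end{equation}
The quantity $K$ does not depend on $\cS$. By a union bound, (\ref{energy}) holds simultaneously for all $\cS\supset\cI$, and in particular for $\cJ$ and $\hS$.

Blindness also gives $\|\bP_{\cV}(\bx_{\hS}-\bx_{\cJ})\|\leq\eta$. From (\ref{likelihood}), (\ref{lipschitz}), and (\ref{energy}), we obtain
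\begin{equation}
\log\frac{L(\bx_{\hS})}{L(\bx_{\cJ})} \leq \frac{t}{2}\log\frac{v_{\cJ}}{v_{\hS}} + \frac{M-t}{2}\cdot\frac{v_{\cJ}-v_{\hS}}{v_{\cI}} + C\eta H.
\end{equation}
The right-hand side is non-decreasing in $t$, because $\log(v_{\cJ}/v_{\hS})\geq(v_{\cJ}-v_{\hS})/v_{\cJ}\geq(v_{\cJ}-v_{\hS})/v_{\cI}$. Replacing $t$ with $T$ proves (b).

\end{document}
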